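\documentclass[12pt]{article}

\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{pf}{Proof}

\begin{document}

\title{The Price of Causality for Linear Systems\\ after a Partial Loss of Control Authority}
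\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an actuator escapes control, the others can react to what it does, but not to what it is about to do. Yet the reach time used to quantify resilience is that of a clairvoyant controller, which knows the whole undesirable input in advance. We determine how much this knowledge is worth when steering a linear system with box-constrained inputs to the origin. Assume that a fraction $1-\eps$ of the remaining authority suffices to cancel any undesirable input, and that no eigenvalue of the drift has positive real part. In dimension $n$, we prove that from every initial state the worst-case causal reach time is at most $500\,n^2/\sqrt{\eps}$ times the worst-case clairvoyant one. For $n \geq 2$ and $\eps$ below an absolute constant, this factor is optimal up to an absolute constant. The classical strategy of complete cancellation can lose a factor of order $1/\eps$. Our controller instead leaves part of the undesirable input uncancelled, and we analyze it through the volume of its winning sets. For unstable drifts, a clairvoyant reach time below $\sqrt{\eps}/(7h)$ guarantees that a causal controller succeeds, where $h$ is the sum of the positive real parts of the eigenvalues. For small $\eps$ this threshold is also optimal up to a constant factor.
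\end{abstract}

\section{Introduction}

In July 2021 the thrusters of the Nauka module started firing on their own and turned the International Space Station away from its attitude. The ground teams could observe this thrust and oppose it, but they had no schedule of its future course. With this incident in mind, Bouvier and Ornik \cite{BO} studied linear systems in which some actuators produce arbitrary, measured inputs. Their notion of resilient reachability requires a \textit{causal} controller. Their malfunctioning reach time, on which quantitative resilience is built, lets the controller choose its input after the whole undesirable signal is known. We ask how far this \textit{clairvoyant} time can be from the time that a causal controller can guarantee. We call the ratio of the two the \textit{price of causality}.

Both times are classical in differential games. The clairvoyant time is essentially the programmed absorption time of Krasovskii, and the two agree under suitable regularity assumptions \cite{KS, Sakawa}. Outside of this case, causal capture is studied with Pontryagin's alternating integral \cite{Pontryagin}, a limit of Minkowski sums and differences which does not by itself compare the two times. Resilience theory relies instead on the duality theorem of H\'ajek \cite{Hajek}, whose strategies have no memory and cancel the undesirable input completely. Subbotin \cite{Subbotin} showed that capture at a prescribed time does not always reduce to such memoryless strategies.

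Quantitative comparisons with a clairvoyant controller are available for other objectives. Optimal competitive ratios are known for quadratic costs with unconstrained inputs \cite{Goel, Sabag}, and the effect of disturbance preview on controlled invariant sets is studied in \cite{Liu1, Liu2}. These works do not address the exact arrival at a point with saturated actuators. To our knowledge, the worst-case ratio of the two reach times has not been determined in any dimension larger than one.

We make three contributions, all for systems able to cancel every undesirable input while keeping a fraction $\eps > 0$ of their authority. First, when no eigenvalue of the drift has positive real part, we bound the price of causality by $500\,n^2/\sqrt{\eps}$, with no other dependence on the matrices, the number of actuators, or the initial state. Second, for an arbitrary drift we give a threshold on the clairvoyant time below which the origin is resiliently reachable. Third, we show that for small $\eps$ both results are optimal up to absolute constants, the first one jointly in $n \geq 2$ and $\eps$. We also show that H\'ajek's strategies can lose a factor of order $1/\eps$, so that they cannot achieve our bound.

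Section~\ref{sec:problem} defines the reach times and Section~\ref{sec:background} recalls the known facts that we use. Section~\ref{sec:partial} builds our strategy and establishes the key volume inequality. Section~\ref{sec:upper} proves the two guarantees and Section~\ref{sec:lower} their optimality. Four technical lemmas are deferred to Appendix~\ref{apx}.

\textit{Notation:} The spectrum of $A$ is $\lambda(A)$, and $Re(\lambda(A)) \leq 0$ means that it lies in the closed left half-plane. We write $\ii$ for the imaginary unit and set $\sign(0) := 1$. The measurable signals from $[0,\infty)$ to $\cX$ form the set $\cF(\cX)$. Minkowski sums are written $\cX \oplus \cY$, and $\cX \ominus \cY := \{z : \{z\} \oplus \cY \subseteq \cX\}$. A sum with an empty term is empty. A set $\cX$ is symmetric if $\cX = -\cX$, and its Lebesgue measure is $\vol(\cX)$. A \textit{body} is a symmetric, compact, convex set with nonempty interior. The norm whose unit ball is the body $\cX$ is $\|\cdot\|_{\cX}$.

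\section{Problem Statement}\label{sec:problem}

As in \cite{BO}, the malfunctioning system is
\begin{equation}\label{eq:sys}
    \dot x(t) = Ax(t) + Bu(t) + Cw(t), \qquad x(0) = x_0 \in \R^n,
\end{equation}
where the control $u$ takes values in $\cU := [-1,1]^m$ and the undesirable input $w$ in $\cW := [-1,1]^p$. The target is the origin. Let $\tau(x_0,u,w) \in [0,\infty]$ be the first time at which $x(t) = 0$. The malfunctioning reach time of \cite{BO}, which we call the \emph{clairvoyant reach time}, is
\begin{equation*}
    T_M^*(x_0) := \sup_{w \in \cF(\cW)}\ \inf_{u \in \cF(\cU)} \tau(x_0,u,w).
\end{equation*}

\begin{defn}
A \emph{causal strategy} is a map $\sigma : \cF(\cW) \to \cF(\cU)$ such that, for all $t \geq 0$, if $w = w'$ almost everywhere on $[0,t]$, then $\sigma(w) = \sigma(w')$ almost everywhere on $[0,t]$. The origin is \emph{resiliently reachable} from $x_0$ if some causal strategy satisfies $\tau(x_0,\sigma(w),w) < \infty$ for all $w$. The \emph{causal reach time} is
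\begin{equation*}
    T_C^*(x_0) := \inf_{\sigma \text{ causal}}\ \sup_{w \in \cF(\cW)} \tau\big(x_0,\sigma(w),w\big).
\end{equation*}
\end{defn}

Clearly $T_M^* \leq T_C^*$. Both are worst cases over $w$, and they differ only in what the controller knows. We compare them in terms of the following parameter.

\begin{defn}
System \eqref{eq:sys} has \emph{margin} $\eps \in (0,1]$ if $C\cW \subseteq (1-\eps)B\cU$.
\end{defn}

Let $\cZ := B\cU \ominus (-C\cW)$. By Lemma~3 of \cite{BO}, a positive margin exists exactly when $\dim(\cZ) = \rank(B)$. We do not require $\rank(B) = n$.

\begin{defn}
The \emph{price of causality} $\Pi(n,\eps)$ is the supremum of $T_C^*(x_0)/T_M^*(x_0)$ over all systems \eqref{eq:sys} of dimension $n$ with margin $\eps$ and $Re(\lambda(A)) \leq 0$, and over all $x_0 \neq 0$ with $T_M^*(x_0) < \infty$.
\end{defn}

\begin{prob}\label{prob:price}
Determine the order of $\Pi(n,\eps)$ in $n$ and $\eps$.
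\end{prob}

With bounded inputs, the condition $Re(\lambda(A)) \leq 0$ is necessary for reaching the origin from every state. It fails for some systems of interest, such as the fighter jet of \cite{BO}. For those, a lack of foresight may prevent the controller from reaching the target at all.

\begin{prob}\label{prob:unstable}
For an arbitrary matrix $A$, determine how small $T_M^*(x_0)$ must be to guarantee that the origin is resiliently reachable from $x_0$.
\end{prob}

\section{Background Results}\label{sec:background}

Assume that system \eqref{eq:sys} has margin $\eps$. There is then a continuous map
\begin{equation}\label{eq:phi}
    \phi : \cW \to (1-\eps)\cU \qquad \text{with} \qquad B\phi(w) = -Cw.
\end{equation}
To obtain it, triangulate $\cW$, choose $\phi$ at the vertices, and extend it affinely on each simplex. Switching to $u = \phi(w)$ upon arrival holds the state at the origin, and this modification preserves causality.

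For $T > 0$ define the symmetric, compact, convex sets
\begin{equation*}
    \cP_T := \Big\{ \int_0^T e^{-At}Bu(t)\,dt : u \in \cF(\cU) \Big\}, \qquad
    \cQ_T := \Big\{ \int_0^T e^{-At}Cw(t)\,dt : w \in \cF(\cW) \Big\},
\end{equation*}
and $\cK_T := \cP_T \ominus \cQ_T$. By \eqref{eq:phi}, we have $\cQ_T \subseteq \cP_T$ and $0 \in \cK_T \subseteq \cP_T$. The next result is the usual description of programmed absorption \cite{KS}.

\begin{prop}\label{prop:clairvoyant}
Assume that system \eqref{eq:sys} has a positive margin. If $T_M^*(x_0) < T$, then $x_0 \in \cK_T$. If $x_0 \in \cK_T$, then $T_M^*(x_0) \leq T$. Moreover, $x_0 \in \cK_T$ if and only if
\begin{equation}\label{eq:support}
    \langle v, x_0 \rangle \leq \int_0^T \Big( \|B^\top e^{-A^\top t}v\|_1 - \|C^\top e^{-A^\top t}v\|_1 \Big)\,dt \qquad \text{for all } v \in \R^n.
\end{equation}
\end{prop}
\begin{pf}
We have $e^{-AT}x(T) = x_0 + \int_0^T e^{-At}(Bu + Cw)\,dt$. Thus $x_0 \in \cK_T$ if and only if for each $w$ some $u$ yields $x(T) = 0$. Since the state can be held at the origin, the first two claims follow. Condition \eqref{eq:support} is the inclusion $\{x_0\} \oplus \cQ_T \subseteq \cP_T$ written with support functions. $\quad\blacksquare$
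\end{pf}

Let $T_H^*(x_0)$ be the minimal time to steer $\dot x = Ax + z$ from $x_0$ to the origin with $z \in \cF(\cZ)$. H\'ajek's strategy \cite{Hajek} fixes such a signal $z$ and solves $Bu(t) = z(t) - Cw(t)$ at each instant. It is causal, so
\begin{equation*}
    T_M^*(x_0) \leq T_C^*(x_0) \leq T_H^*(x_0).
\end{equation*}
With a positive margin, the three times coincide if $A = 0$ or $n = 1$, because $\cK_T$ is then the set of states that $z$ can steer to the origin in time $T$.

Finally, our lower bound uses the following inequality.

\begin{thm}[Markov inequality in $L^1$ \cite{HST}]\label{thm:markov}
There is an absolute constant $c_M$ such that, for all $T > 0$, every real polynomial $f$ of degree at most $d$ satisfies $\int_0^T |f'| \leq c_M d^2 T^{-1} \int_0^T |f|$.
\end{thm}

\section{Partial Cancellation}\label{sec:partial}

Throughout this section, system \eqref{eq:sys} has margin $\eps$ and the pair $(A,B)$ satisfies Kalman's rank condition. We fix a period $T > 0$, drop the index of $\cP_T$, $\cQ_T$, $\cK_T$, and set $S := e^{-AT}$. The rank condition makes $\cP$ a body.

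During each period our controller cancels only a fraction $1-\delta$ of the undesirable input. This frees a fraction $\delta$ of its authority, at the cost of an uncertainty $\delta\cQ$ that later periods must absorb. Heuristically, $N$ periods of margin absorb an uncertainty with $\delta \approx \eps N$, and each period then gains $\delta\cK$. The total gain reaches $\cK$ when $\eps N^2 \approx 1$. The difficulty is that $\delta\cQ$ does not fit into the corners of a winning set, and the drift keeps moving these corners. We will therefore measure the gain in volume rather than direction by direction.

\subsection{The strategy}

Take $\eta > 0$ and a nondecreasing sequence $(\delta_j)_{j \geq 0}$ in $[0,1)$ such that
\begin{equation}\label{eq:admissible}
    \eta \leq \eps(1-\delta_j) \qquad \text{for all } j \geq 0.
\end{equation}
In the spirit of Pontryagin's alternating sums \cite{Pontryagin}, define $\cV_0 := \{0\}$ and
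\begin{equation}\label{eq:V}
    \cV_{j+1} := \eta\cP \oplus \bigcup_{0 \leq \delta \leq \delta_j} \Big[ \big(S\cV_j \ominus \delta\cQ\big) \oplus \delta\cQ \oplus \delta\cK \Big].
\end{equation}

\begin{prop}\label{prop:strategy}
The set $\cV_j$ is a body for $j \geq 1$. For all $j \geq 0$, we have
\begin{equation}\label{eq:sandwich}
    \cV_j \subseteq \cV_{j+1}, \qquad
    S\cV_j \oplus \eta\cP \ \subseteq\ \cV_{j+1} \ \subseteq\ S\cV_j \oplus \eta\cP \oplus \delta_j\cK,
\end{equation}
and $T_C^*(x_0) \leq jT$ for all $x_0 \in \cV_j$.
\end{prop}
\begin{pf}
Suppose that $\cV_j$ is nonempty, symmetric, compact, and convex. The triples $(\delta,y,z)$ with $\delta \in [0,\delta_j]$, $\{y\} \oplus \delta\cQ \subseteq S\cV_j$, and $z \in \delta(\cQ \oplus \cK)$ form a compact convex set. The union in \eqref{eq:V} is its image under $(\delta,y,z) \mapsto y+z$, so it is compact and convex, and it is clearly symmetric. Taking $\delta = 0$ gives $S\cV_j \oplus \eta\cP \subseteq \cV_{j+1}$, hence $\cV_{j+1}$ is a body. The last inclusion of \eqref{eq:sandwich} follows from $(S\cV_j \ominus \delta\cQ) \oplus \delta\cQ \subseteq S\cV_j$. The first follows by induction from $\cV_0 \subseteq \cV_1$, since \eqref{eq:V} is monotone in $\cV_j$ and $\delta_j$.

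Now let $x_0 \in \cV_{j+1}$. Since $\cQ \oplus \cK \subseteq \cP$, there are $\delta \in [0,\delta_j]$, $y \in S\cV_j \ominus \delta\cQ$, and $u_0 \in \cF(\cU)$ with
\begin{equation*}
    x_0 = y - (\delta+\eta)\int_0^T e^{-At}Bu_0(t)\,dt.
\end{equation*}
On $[0,T)$ apply the causal control
\begin{equation*}
    u(t) = (1-\delta)\,\phi\big(w(t)\big) + (\delta+\eta)\,u_0(t).
\end{equation*}
It is admissible, because $\|u(t)\|_\infty \leq 1 - \eps(1-\delta) + \eta \leq 1$ by \eqref{eq:admissible}. It yields
\begin{equation*}
    Sx(T) = y + \delta\int_0^T e^{-At}Cw(t)\,dt \ \in\ \{y\} \oplus \delta\cQ \ \subseteq\ S\cV_j.
\end{equation*}
Thus $x(T) \in \cV_j$ for every $w$. Repeating this step brings the state to $\cV_0 = \{0\}$ at time $(j+1)T$. $\quad\blacksquare$
\end{pf}

\subsection{Volume growth of the winning sets}

For $j \geq 1$, the relative volume gained in one period is
\begin{equation*}
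    \gamma_j := \frac{\vol(\cV_{j+1})}{\vol(S\cV_j)} - 1 \ \geq\ 0.
\end{equation*}
We now show that this gain can only be small if the winning set already contains a large multiple of $\cK$.

\begin{prop}\label{prop:key}
Let $j \geq 1$ and let $k \geq 1$ be an integer with $k\eta \leq \delta_j$ and $k\gamma_j \leq \frac12$. Then
\begin{equation*}
    \eta\cP \subseteq \gamma_j \cV_{j+1} \qquad \text{and} \qquad k\eta\cK \subseteq 2\gamma_j \cV_{j+1}.
\end{equation*}
\end{prop}
\begin{pf}
Write $\cX := S\cV_j$ and $\cY := \cV_{j+1} \supseteq \cX$. If $y \in \eta\cP$, then $\cX \oplus [-y,y] \subseteq \cY$ by \eqref{eq:sandwich}. Lemma~\ref{lem:segment} of Appendix~\ref{apx} gives $\|y\|_{\cX} \leq \gamma_j$, which proves the first inclusion.

For integers $i \geq 0$, let $\cX_i := \cX \ominus i\eta\cQ$ and $\cY_i := \cY \ominus i\eta\cQ$. By Lemma~\ref{lem:erosion},
\begin{equation}\label{eq:gap}
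    \vol(\cY_i) - \vol(\cX_i) \leq \vol(\cY) - \vol(\cX) = \gamma_j \vol(\cX).
\end{equation}
For $i \geq 1$, the inclusion $\cQ \subseteq \cP$ gives $\cX_{i-1} \oplus i\eta\cQ \subseteq \cX \oplus \eta\cQ \subseteq \cY$, that is, $\cX_{i-1} \subseteq \cY_i$. Then \eqref{eq:gap} yields $\vol(\cX_{i-1}) - \vol(\cX_i) \leq \gamma_j\vol(\cX)$. Summing over $i = 1,\dots,k$, we obtain
\begin{equation*}
    \vol(\cX_k) \geq (1 - k\gamma_j)\vol(\cX) \geq \tfrac12 \vol(\cX).
\end{equation*}
In particular $\cX_k$ is a body.

Let $y \in k\eta\cK$. Taking $\delta = k\eta$ in \eqref{eq:V} shows that $\cX_k \oplus k\eta\cQ \oplus [-y,y] \subseteq \cY$, so $\cX_k \oplus [-y,y] \subseteq \cY_k$. By Lemma~\ref{lem:segment} and \eqref{eq:gap},
\begin{equation*}
    \|y\|_{\cX_k} \vol(\cX_k) \leq \vol(\cY_k) - \vol(\cX_k) \leq \gamma_j\vol(\cX) \leq 2\gamma_j\vol(\cX_k).
\end{equation*}
Hence $y \in 2\gamma_j\cX_k \subseteq 2\gamma_j\cY$. $\quad\blacksquare$
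\end{pf}

When $k$ is of order $1/\gamma_j$, the second inclusion places $\cK$ in a multiple of $\cV_{j+1}$ of order $\gamma_j^2/\eta$. This square is the source of the factor $\sqrt{\eps}$ in the next section.

\section{Bounding the Causal Reach Time}\label{sec:upper}

In both theorems below, the system has a positive margin and we may assume that $x_0 \neq 0$ and $T_M^*(x_0) < \infty$. We may also assume Kalman's rank condition. Indeed, the controllable subspace of $(A,B)$ is invariant under $A$ and contains the columns of $C$. It contains $x_0$ as well, since $x_0 \in \cK_T \subseteq \cP_T$ for $T > T_M^*(x_0)$. Restricting the system to this subspace preserves the margin and the reach times, and can only lower the dimension and remove eigenvalues.

\subsection{Systems without exponentially unstable modes}

\begin{thm}[Causal reach time]\label{thm:upper}
If system \eqref{eq:sys} has margin $\eps$ and $Re(\lambda(A)) \leq 0$, then for all $x_0 \in \R^n$,
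\begin{equation*}
    T_C^*(x_0) \ \leq\ \frac{500\,n^2}{\sqrt{\eps}}\ T_M^*(x_0).
\end{equation*}
\end{thm}
\begin{pf}
Take $T > T_M^*(x_0)$, so that $x_0 \in \cK$. Let $k_*$ be the smallest power of $3$ with $k_* \geq 3/\sqrt{\eps}$. Then $3 \leq k_* < 9/\sqrt{\eps}$. Set $\eta := 2/k_*^2$ and $L := 55n^2$. Let $\delta_j := 0$ for $j < L$, let
\begin{equation*}
    \delta_j := 3k\eta \quad \text{for } kL \leq j < 3kL, \qquad k = 1, 3, 9, \dots, k_*/3,
\end{equation*}
and let $\delta_j := k_*\eta$ for $j \geq k_*L$. Since $\delta_j \leq 2/k_* \leq 2/3$ and $\eta \leq 2\eps/9$, condition \eqref{eq:admissible} holds. We prove by induction on $k = 1,3,9,\dots,k_*$ that
\begin{equation}\label{eq:induction}
    \cD_k := \eta\cP \oplus k\eta\cK \ \subseteq\ \frac{2}{k}\,\cV_{kL}.
\end{equation}
For $k = 1$, we have $\cD_1 \subseteq 2\eta\cP \subseteq 2\cV_1 \subseteq 2\cV_L$.

Assume \eqref{eq:induction} for some $k < k_*$. Set $J := kL$ and $\cE := \bigoplus_{i=0}^{J-1} S^i\cD_k$. By \eqref{eq:sandwich}, $S^i\cV_J \subseteq \cV_{J+i} \subseteq \cV_{2J}$ for $0 \leq i < J$. Therefore $\cE \subseteq \frac{2J}{k}\cV_{2J} = 2L\,\cV_{2J}$. The eigenvalues of $S^{-1} = e^{AT}$ lie in the closed unit disk and $n$ divides $J$, so Lemma~\ref{lem:turan} gives
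\begin{equation*}
    \cE \ \subseteq\ \tfrac12\, 9^n S^J\cE \ \subseteq\ 9^n L\, S^J\cV_{2J}.
\end{equation*}
For $2J \leq j < 3J$, \eqref{eq:sandwich} gives $\cV_{j+1} \subseteq S\cV_j \oplus \cD_{3k} \subseteq S\cV_j \oplus 3\cD_k$. Iterating this inclusion, we get
\begin{equation*}
    \cV_{3J} \ \subseteq\ S^J\cV_{2J} \oplus 3\cE \ \subseteq\ \big(1 + 3L\,9^n\big) S^J\cV_{2J}.
\end{equation*}
Note that $1 + 3L\,9^n \leq 166\,n^2\,9^n \leq 1494^n \leq e^{7.5n}$. Taking volumes,
\begin{equation*}
    \prod_{j=2J}^{3J-1} (1+\gamma_j) = \frac{\vol(\cV_{3J})}{\vol(S^J\cV_{2J})} \leq e^{7.5n^2}.
\end{equation*}
The product has $J = 55n^2k$ factors, so one of its indices $j$ satisfies
\begin{equation*}
    \ln(1+\gamma_j) \leq \frac{7.5}{55k} \leq \frac{1}{7k} \leq \frac{1}{6k+1} \leq \ln\Big(1 + \frac{1}{6k}\Big).
\end{equation*}
For this $j$ we have $3k\gamma_j \leq \frac12$ and $3k\eta = \delta_j$. Proposition~\ref{prop:key}, applied with the integer $3k$, yields
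\begin{equation*}
    \cD_{3k} \ \subseteq\ 3\gamma_j\cV_{j+1} \ \subseteq\ \frac{1}{2k}\,\cV_{3J} \ \subseteq\ \frac{2}{3k}\,\cV_{3kL},
\end{equation*}
which completes the induction.

Since $k_*\eta = 2/k_*$, inclusion \eqref{eq:induction} for $k = k_*$ implies $\cK \subseteq \cV_{k_*L}$. By Proposition~\ref{prop:strategy}, $T_C^*(x_0) \leq k_*LT \leq 495\,n^2T/\sqrt{\eps}$. It remains to let $T$ decrease to $T_M^*(x_0)$. $\quad\blacksquare$
\end{pf}

\subsection{Unstable systems}

Let $h(A) := \sum_\lambda \max\{Re(\lambda),0\}$, where the sum runs over the eigenvalues of $A$ with algebraic multiplicity. This is the rate of volume expansion that governs stabilization under data-rate constraints \cite{Nair}. It appears here for the same reason.

\begin{thm}[Resilient reachability threshold]\label{thm:unstable}
Assume that system \eqref{eq:sys} has margin $\eps$. If $T_M^*(x_0)$ is finite and
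\begin{equation*}
    h(A)\,T_M^*(x_0) < \frac{\sqrt{\eps}}{7},
\end{equation*}
then $T_C^*(x_0) < \infty$. In particular, the origin is resiliently reachable from $x_0$.
\end{thm}
\begin{pf}
Take $T > T_M^*(x_0)$ with $h(A)T < \sqrt{\eps}/7$. Let $k := \lceil \eps^{-1/2} \rceil + 1$, so that $2 \leq k \leq 3/\sqrt{\eps}$. Set $\eta := 1/k^2$ and $\delta_j := 1/k$ for all $j$. Condition \eqref{eq:admissible} holds because $\eps \geq 1/(k-1)^2$.

Since $\eta\cP \oplus \delta_j\cK \subseteq \cP$, \eqref{eq:sandwich} gives $S^{-N}\cV_N \subseteq \bigoplus_{l=1}^N e^{lAT}\cP$. Work in a real Jordan basis of $A$ and fix $\nu > 0$. On this last set, each coordinate associated with an eigenvalue $\lambda$ is bounded by $c_\nu\exp\big(N(T\max\{Re(\lambda),0\} + \nu)\big)$, with $c_\nu$ independent of $N$. As $\nu$ is arbitrary,
\begin{equation*}
    \limsup_{N \to \infty} \frac1N \sum_{j=1}^{N-1} \ln(1+\gamma_j)
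    = \limsup_{N \to \infty} \frac1N \ln \frac{\vol(S^{-N}\cV_N)}{\vol(S^{-1}\cV_1)} \leq h(A)T.
\end{equation*}
Moreover $h(A)T < \frac{\sqrt{\eps}}{7} \leq \frac{1}{2k+1} \leq \ln\big(1 + \frac{1}{2k}\big)$, so $k\gamma_j \leq \frac12$ for some $j \geq 1$. Proposition~\ref{prop:key} gives $\frac1k\cK \subseteq \frac1k\cV_{j+1}$. Thus $x_0 \in \cV_{j+1}$ and $T_C^*(x_0) \leq (j+1)T$. $\quad\blacksquare$
\end{pf}

Unlike Theorem~\ref{thm:upper}, this threshold has no explicit dependence on the dimension. We next show that neither result can be improved by more than a constant factor.

\section{Optimality of the Bounds}\label{sec:lower}

\subsection{An integrator coupled to an oscillator}

Fix $\eps \in (0,1)$, $a \geq 0$, an integer $d \geq 1$, and $\mu := 2 \cdot 10^4$. Consider the system with state $(y,\zeta) \in \R^d \times \mathbb{C}^d \simeq \R^{3d}$ given by
\begin{equation}\label{eq:example}
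\begin{aligned}
    \dot y_1 &= a y_1 + u_2 + (1-\eps)w, &\qquad \dot\zeta_1 &= (a+\ii)\zeta_1 + u_1 - u_2, \\
    \dot y_j &= a y_j + y_{j-1} + \mu_j u_3, &\qquad \dot\zeta_j &= (a+\ii)\zeta_j + \zeta_{j-1} + \mu_j(u_4 + \ii u_5), \qquad 2 \leq j \leq d,
\end{aligned}
\end{equation}
where $\mu_4 := \mu$ and $\mu_j := 0$ for $j \neq 4$. A single actuator is lost. Its column is $1-\eps$ times the sum of the columns of $u_1$ and $u_2$, so the system has margin $\eps$. All eigenvalues have real part $a$. For $\rho > 0$, let $x^\rho$ be the state with $\zeta_1 = \rho$ and all other components zero.

For $d = 1$ and $a = 0$, the lost actuator pushes an integrator. Opposing it with $u_2$ excites an oscillator, and compensating this excitation almost saturates $u_1$. The levels $j \geq 2$ will produce the factor $n^2$.

Write $z_l := u_l + (1-\eps)w$ for $l = 1,2$. For a real polynomial $f$ and a complex polynomial $r$, both of degree less than $d$, let $\xi(t) := Re\big(e^{-\ii t}r(t)\big)$ and
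\begin{equation*}
    \Lambda_{f,r}(t,x) := e^{-at}\sum_{j=1}^d (-1)^{j-1}\Big[ f^{(j-1)}(t)\,y_j + Re\big(e^{-\ii t}r^{(j-1)}(t)\,\zeta_j\big) \Big].
\end{equation*}
When we differentiate along \eqref{eq:example}, the terms containing the state telescope and leave
\begin{equation}\label{eq:Lambda}
    \frac{d}{dt}\Lambda_{f,r}\big(t,x(t)\big) = e^{-at}\Big[ f z_2 + \xi\,(z_1 - z_2) - \mu f''' u_3 - \mu\,Re\big(e^{-\ii t}r'''(u_4 + \ii u_5)\big) \Big].
\end{equation}
The last two terms vanish if $d \leq 3$.

\begin{prop}\label{prop:fast}
System \eqref{eq:example} has the following properties.
\begin{enumerate}
    \item[(a)] If $d = 1$ and $\rho \leq 4e^{-2\pi a}$, then $T_M^*(x^\rho) \leq 2\pi$.
    \item[(b)] There is an absolute constant $\rho_0 \in (0,1]$ such that if $d \geq 3$ and $a = 0$, then $T_M^*(x^{\rho_0}) \leq 12\pi$.
\end{enumerate}
\end{prop}
\begin{pf}
Let first $d \leq 3$. Every linear form on the state space is some $\Lambda_{f,r}(0,\cdot)$. By \eqref{eq:Lambda}, $\Lambda_{f,r}$ is constant along unforced trajectories, so $\Lambda_{f,r}(t,x) = \Lambda_{f,r}(0,e^{-At}x)$. The integrand of \eqref{eq:support} is therefore $e^{-at}\big(|\xi| + |f-\xi| - (1-\eps)|f|\big)$. Hence $x^\rho \in \cK_T$ as soon as
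\begin{equation}\label{eq:Psi}
    \rho\,|r(0)| \leq \int_0^T e^{-at}\,\Psi(t)\,dt \quad \text{for all } f, r, \qquad \text{where } \Psi := |\xi| + |f-\xi| - |f| \geq 0.
\end{equation}
Wherever $\theta f \geq 0$ with $\theta \in \{-1,1\}$, we have $|f-\xi| \geq |f| - \theta\xi$, and thus $\Psi \geq |\xi| - \theta\xi \geq 0$.

If $d = 1$, then $f$ and $r$ are constant and $\int_0^{2\pi}(|\xi| - \theta\xi)\,dt = 4|r|$. This proves (a).

Let $d = 3$ and $a = 0$. The polynomial $f$ keeps a constant sign on at least one of the three intervals $I_l := [4\pi l, 4\pi(l+1)]$, $l = 0,1,2$. We claim that $\int_{I_l}(|\xi| - \theta\xi)\,dt > 0$ for all $l$, $\theta$, and $r \neq 0$. Otherwise $\theta\xi \geq 0$ on $I_l$. Since the third differences of $r$ vanish,
\begin{equation*}
    \xi(t) + 3\xi(t+\pi) + 3\xi(t+2\pi) + \xi(t+3\pi) = 0,
\end{equation*}
so $\xi = 0$ on the first quarter of $I_l$. By analyticity $\xi \equiv 0$, which forces $r = 0$ and proves the claim. These six integrals are continuous and positively homogeneous in $r$. By compactness they are all at least $\rho_0|r(0)|$ for an absolute $\rho_0 \in (0,1]$. Thus \eqref{eq:Psi} holds with $\rho = \rho_0$ and $T = 12\pi$.

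Finally let $d \geq 4$ and $a = 0$. Given $w$, choose $u_1$ and $u_2$ so that the first three levels vanish at time $12\pi$. We have $|y_1|, |\zeta_1| \leq 1 + 2t$, hence $|y_3|, |\zeta_3| \leq t^2/2 + t^3/3 \leq \mu$ on $[0,12\pi]$. The controls $u_3 = -y_3/\mu$ and $u_4 + \ii u_5 = -\zeta_3/\mu$ are then admissible, and they keep all the other levels at zero. $\quad\blacksquare$
\end{pf}

A causal controller is much more constrained. It must keep the integrator close to zero at all times, because the lost actuator could start pushing it away at any moment.

\begin{prop}\label{prop:slow}
Let $T \in (0,\infty]$. Assume that some causal strategy for system \eqref{eq:example} satisfies $\tau(x^\rho,\sigma(w),w) < T$ for all $w$. Then every real polynomial $q$ of degree less than $d$ with $q(0) = 1$ satisfies
\begin{equation}\label{eq:slow}
    \rho \ \leq\ \int_0^T (1+t)\,e^{-at}\big( \eps|q(t)| + 3\mu|q'''(t)| \big)\,dt.
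\end{equation}
\end{prop}
\begin{pf}
By \eqref{eq:phi}, we may assume that the strategy holds the state at the origin after arrival. Set $g := e^{-at}q$ and $b := \mu e^{-at}q'''$. Along a trajectory, let $Y(t) := \Lambda_{q,0}(t,x(t))$ and $X(t) := \Lambda_{0,q}(t,x(t))$. Then $Y(0) = 0$, $X(0) = \rho$, and \eqref{eq:Lambda} gives
\begin{equation}\label{eq:XY}
    \dot Y = g z_2 - b u_3, \qquad \dot X = g\,(z_1 - z_2)\cos t - b\,(u_4\cos t + u_5\sin t).
\end{equation}
Denote by $X^0, Y^0$ the response of the strategy to $w^0(t) := \sign\big(g(t)\cos t\big)$.

Fix $s \in [0,T)$ and let $\theta := \sign\big(Y^0(s)\big)$. Consider the undesirable input equal to $w^0$ on $[0,s]$ and to $\theta\sign(g)$ afterwards. By causality, its response satisfies $Y(s) = Y^0(s)$. After time $s$ we have $\theta g z_2 \geq -\eps|g|$, so $\theta\dot Y \geq -\eps|g| - |b|$. Since $Y$ vanishes at some time in $[s,T)$, we obtain
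\begin{equation}\label{eq:buffer}
    |Y^0(s)| \leq \int_s^T \big(\eps|g| + |b|\big)\,dt.
\end{equation}

Under $w^0$ we have $g z_1\cos t \geq -\eps|g|$. The terms in $z_2$ cancel in the following combination of \eqref{eq:XY}:
\begin{align*}
    \frac{d}{dt}\big(X^0 + Y^0\cos t\big) &= g z_1\cos t - b\,(u_3\cos t + u_4\cos t + u_5\sin t) - Y^0\sin t \\
    &\geq -\eps|g| - 3|b| - |Y^0|.
\end{align*}
The function $X^0 + Y^0\cos t$ starts at $\rho$ and vanishes before time $T$. Integrating and using \eqref{eq:buffer} with Tonelli's theorem, we get
\begin{equation*}
    \rho \leq \int_0^T \big(\eps|g| + 3|b|\big)\,dt + \int_0^T t\,\big(\eps|g| + |b|\big)\,dt,
\end{equation*}
which implies \eqref{eq:slow}. $\quad\blacksquare$
\end{pf}

\subsection{Consequences in dimension three}

\begin{thm}\label{thm:three}
Consider system \eqref{eq:example} with $d = 1$, for which $n = 3$, $m = 2$, and $p = 1$.
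\begin{enumerate}
    \item[(a)] If $a = 0$ and $\rho = 4$, then
    \begin{equation*}
        T_M^*(x^\rho) \leq 2\pi, \qquad \sqrt{\frac{8}{\eps}} - 1 \leq T_C^*(x^\rho) \leq \frac{9000\pi}{\sqrt{\eps}}, \qquad T_H^*(x^\rho) \geq \frac{2}{\eps}.
    \end{equation*}
    \item[(b)] If $\eps \leq 1/100$, $a = \sqrt{\eps}$, and $\rho = 2$, then $h(A)\,T_M^*(x^\rho) < 19\sqrt{\eps}$, but the origin is not resiliently reachable from $x^\rho$.
\end{enumerate}
\end{thm}
\begin{pf}
(a) The two upper bounds come from Proposition~\ref{prop:fast}(a) and Theorem~\ref{thm:upper}. For $T > T_C^*(x^\rho)$, Proposition~\ref{prop:slow} with $q = 1$ gives $4 \leq \eps(T + T^2/2)$, so $(T+1)^2 \geq 8/\eps$. The two columns of $B$ are independent and $C$ is $1-\eps$ times their sum, hence $\cZ = \eps B\cU$. Along $\dot x = Ax + z$ with $z \in \cF(\cZ)$, the modulus $|\zeta_1|$ thus decreases at rate at most $2\eps$, which bounds $T_H^*$.

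(b) Since $4e^{-\pi/5} > 2$, Proposition~\ref{prop:fast}(a) gives $T_M^*(x^\rho) \leq 2\pi$. Moreover $h(A) = 3\sqrt{\eps}$ and $6\pi < 19$. If the origin were resiliently reachable, Proposition~\ref{prop:slow} with $T = \infty$ and $q = 1$ would give $2 \leq \eps(a^{-1} + a^{-2}) = \sqrt{\eps} + 1$, which is false. $\quad\blacksquare$
\end{pf}

Part (b) shows that $1/7$ cannot be replaced by $19$ in Theorem~\ref{thm:unstable}. This settles Problem~\ref{prob:unstable} up to a constant factor, for criteria based on $h(A)$ and a small margin $\eps$.

Part (a) separates the three reach times by unbounded factors. Consequently, $T_M^*$ cannot in general be achieved by predicting the worst undesirable input, as suggested in Section~2 of \cite{BO}. Nor does a pair of inputs realizing $T_M^*$ need to satisfy $Bu^* + Cw^* \in \cF(\cZ)$, a property invoked in the proof of Proposition~6 of \cite{BO}.

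\subsection{The price of causality in every dimension}

\begin{thm}[Price of causality]\label{thm:price}
There are absolute constants $c > 0$ and $\eps_0 > 0$ such that for all $n \geq 2$ and $\eps \in (0,\eps_0]$,
\begin{equation*}
    \frac{c\,n^2}{\sqrt{\eps}} \ \leq\ \Pi(n,\eps) \ \leq\ \frac{500\,n^2}{\sqrt{\eps}}.
\end{equation*}
For $n \geq 3$, the lower bound is achieved with one lost actuator and at most six controlled ones.
\end{thm}
\begin{pf}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, note that we can raise the dimension of an example by appending an independent chain of integrators, initially at rest and driven by one new controlled actuator. This changes neither the margin nor the reach times.

Let $n \geq 12$. Consider system \eqref{eq:example} with $a = 0$ and $d = \lfloor n/3 \rfloor \geq n/4$. Proposition~\ref{prop:fast}(b) gives $T_M^*(x^{\rho_0}) \leq 12\pi$. Let $c_1$ be the constant of Lemma~\ref{lem:polynomial} and set $N := \sqrt{\rho_0/(2c_1\eps)}$. For $\eps$ below an absolute constant, $N \geq 1$ and $3\mu c_1/N < \rho_0/2$. If we had $T_C^*(x^{\rho_0}) < d^2N$, then Proposition~\ref{prop:slow}, with $T = d^2N$ and the polynomial of Lemma~\ref{lem:polynomial}, would give
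\begin{equation*}
    \rho_0 \leq c_1\eps N^2 + \frac{3\mu c_1}{N} < \rho_0.
\end{equation*}
Therefore $T_C^*(x^{\rho_0})/T_M^*(x^{\rho_0}) \geq d^2N/(12\pi) \geq c\,n^2/\sqrt{\eps}$.

For $3 \leq n \leq 11$, the bound follows from Theorem~\ref{thm:three}(a) after decreasing $c$ if necessary.

For $n = 2$, take $x_0 = (1,0)$ and the following system, which has margin $\eps$:
\begin{equation*}
    \dot x_1 = x_2 + u_1 + \tfrac{1-\eps}{2}(w_1 + w_2), \qquad \dot x_2 = u_2 + \tfrac{1-\eps}{2}(w_1 - w_2).
\end{equation*}
The integrand of \eqref{eq:support} is at least $\min\{|v_1|, |v_2 - tv_1|\}$, whose integral over $[0,2]$ is at least $|v_1|$. Thus $T_M^*(x_0) \leq 2$. Suppose that a causal strategy reaches the origin before time $T < \infty$ for every $w$ and then stays there. Consider its response to $w = (1,1)$. Since $w$ may switch to $\pm(1,-1)$ at any time $s < T$, the argument leading to \eqref{eq:buffer} gives $|x_2(s)| \leq \eps(T-s)$. Then $\dot x_1 \geq -\eps(T-t) - \eps$, so $1 \leq \eps(T + T^2/2)$. Hence $T_C^*(x_0) \geq \sqrt{2/\eps} - 1$, which concludes the proof. $\quad\blacksquare$
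\end{pf}

Theorem~\ref{thm:price} solves Problem~\ref{prob:price} for all margins $\eps \leq \eps_0$.

\section{Conclusion and Future Work}

For linear systems of dimension $n \geq 2$ with a small margin $\eps$ and no exponentially unstable mode, not knowing the future of the lost actuators multiplies the time to reach the origin by a factor of order $n^2/\sqrt{\eps}$ in the worst case. Complete cancellation cannot achieve this rate, whereas partial cancellation with one replanning per period does. For unstable systems, the same strategy succeeds whenever $h(A)\,T_M^* < \sqrt{\eps}/7$.

Three questions remain. Our lower bound requires $\eps \leq \eps_0$, so the order of $\Pi(n,\eps)$ for larger margins is not settled. We make no claim about the cost of computing the sets $\cV_j$, and it would be useful to know whether zonotopic inner approximations retain the rate $1/\sqrt{\eps}$. Finally, a controller with a finite preview of the undesirable input lies between the two cases compared here, and the preview needed to remove the dependence on $\eps$ remains to be determined.

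\appendix
\section{Supporting Lemmata}\label{apx}

\begin{lem}\label{lem:segment}
If $\cX$ is a body and $y \in \R^n$, then $\vol\big(\cX \oplus [-y,y]\big) \geq \big(1 + \|y\|_{\cX}\big)\vol(\cX)$.
\end{lem}
\begin{pf}
Let $y \neq 0$. Half the difference of two points of $\cX$ lies in $\cX$, so every chord of $\cX$ parallel to $y$ has length at most $2\|y\|_2/\|y\|_{\cX}$. Adding $[-y,y]$ lengthens each such chord by $2\|y\|_2$, which is at least $\|y\|_{\cX}$ times its length. We conclude with Fubini's theorem. $\quad\blacksquare$
\end{pf}

The next lemma is related to the classical formula for the volume of inner parallel bodies \cite{Matheron}. We prove it directly.

\begin{lem}\label{lem:erosion}
Let $\cX \subseteq \cY$ be compact convex sets, possibly empty, and let $s \geq 0$. Then
\begin{equation*}
    \vol(\cY \ominus s\cQ_T) - \vol(\cX \ominus s\cQ_T) \ \leq\ \vol(\cY) - \vol(\cX).
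\end{equation*}
\end{lem}
\begin{pf}
First replace $s\cQ_T$ by a symmetric segment of length $\ell$. A line parallel to this segment meets $\cX$ and $\cY$ in chords of lengths $\alpha \leq \beta$. After the Minkowski difference, these lengths become $\max\{\alpha-\ell,0\}$ and $\max\{\beta-\ell,0\}$, which differ by at most $\beta - \alpha$. Fubini's theorem gives the inequality for segments. It extends to finite sums of symmetric segments because $\cX \ominus (I \oplus I') = (\cX \ominus I) \ominus I'$.

Let $\cQ^{(l)} \subseteq \cQ_T$ be the set obtained from inputs that are constant on each of $2^l$ equal subintervals of $[0,T]$. These sets are finite sums of symmetric segments, they increase with $l$, and their union is dense in $\cQ_T$. Since $\cX$ is closed, the sets $\cX \ominus s\cQ^{(l)}$ decrease to $\cX \ominus s\cQ_T$, and likewise for $\cY$. The volumes converge, so the inequality passes to the limit. $\quad\blacksquare$
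\end{pf}

The following statement is a set-valued form of Tur\'an's first main theorem on power sums \cite{Turan}, and it rests on the same interpolation idea.

\begin{lem}\label{lem:turan}
Let $S \in \R^{n \times n}$ be invertible, with all eigenvalues of $S^{-1}$ in the closed unit disk. Let $\cD \subseteq \R^n$ be nonempty, symmetric, and convex, and let $J$ be a positive multiple of $n$. Then $\cE := \bigoplus_{i=0}^{J-1} S^i\cD$ satisfies $\cE \subseteq \frac12\,9^n S^J\cE$.
\end{lem}
\begin{pf}
Write $J = nb$, $F := S^{-b}$, and $\cG := S^{(n-1)b}\bigoplus_{i=0}^{b-1} S^i\cD$. Then
\begin{equation*}
    \cE = \bigoplus_{l=0}^{n-1} F^l\cG \qquad \text{and} \qquad S^{-J}\cE = \bigoplus_{r=n}^{2n-1} F^r\cG.
\end{equation*}
Let $\omega_1,\dots,\omega_n$ be the eigenvalues of $F$. For $r \geq n$, let $\sum_{l<n} a_{r,l}z^l$ be the remainder of $z^r$ modulo the characteristic polynomial of $F$. Its coefficients are real. By Newton's interpolation formula, it equals $\sum_{l<n} \beta_l\prod_{i=1}^l (z-\omega_i)$, where $\beta_l$ is the sum of the $\binom{r}{l}$ monomials of degree $r-l$ in $\omega_1,\dots,\omega_{l+1}$. Since $|\omega_i| \leq 1$, we get $\sum_l |a_{r,l}| \leq \sum_l \binom{r}{l}2^l \leq 3^r$.

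The Cayley--Hamilton theorem now gives $F^r\cG \subseteq \bigoplus_{l<n} |a_{r,l}|\,F^l\cG \subseteq 3^r\cE$. Summing over $n \leq r < 2n$ yields $S^{-J}\cE \subseteq \frac12\,9^n\cE$. $\quad\blacksquare$
\end{pf}

\begin{lem}\label{lem:polynomial}
There is an absolute constant $c_1$ with the following property. For every integer $d \geq 4$ and every real $N \geq 1$, there is a real polynomial $q$ of degree less than $d$ with $q(0) = 1$ such that, for $T = d^2N$,
\begin{equation*}
    \int_0^T (1+t)\,|q(t)|\,dt \leq c_1N^2 \qquad \text{and} \qquad \int_0^T (1+t)\,|q'''(t)|\,dt \leq \frac{c_1}{N}.
\end{equation*}
\end{lem}
\begin{pf}
Let $l := \lceil d/3 \rceil$ and define $q$ through the Jackson-type kernel
\begin{equation*}
    q\big(T\sin^2\vartheta\big) = \Big(\frac{\sin(l\vartheta)}{l\sin\vartheta}\Big)^6.
\end{equation*}
The function $\sin^2(l\vartheta)$ is a polynomial of degree $l$ in $\sin^2\vartheta$ without constant term. Hence $q$ is a polynomial of degree $3(l-1) < d$, and $q(0) = 1$. Since $T/l^2 \leq 9N$, we have $0 \leq q(t) \leq \min\{1, (9N/t)^3\}$ on $(0,T]$.

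Let $\|\cdot\|$ denote the norm of $L^1(0,T)$. The previous bound gives $\|q\| = O(N)$ and $\|(N+t)q\| = O(N^2)$, with absolute implied constants. By Theorem~\ref{thm:markov}, $\|f'\| \leq c_M\|f\|/N$ for every polynomial $f$ of degree at most $d$. Therefore
\begin{equation*}
    \|(N+t)q'''\| = \big\| \big((N+t)q\big)''' - 3q'' \big\| \leq \frac{c_M^3}{N^3}\,\|(N+t)q\| + \frac{3c_M^2}{N^2}\,\|q\| = O(1/N).
\end{equation*}
Both claims follow from $1+t \leq N+t$. $\quad\blacksquare$
\end{pf}

\end{document}
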